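\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\mathbf{s}}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\lcm}{lcm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title[Cycling is asymptotically optimal]{Cycling is asymptotically optimal for the antibiotics time machine, with or without tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The antibiotics time machine asks for the sequence of $N$ drugs most likely to return bacteria to the wild type.
We let the drugs depend on imperfect test results, which covers every finite partially observable Markov decision process with a terminal payoff.
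For a fixed instance, we show that any long policy can be prolonged indefinitely by inserting a cycle with bounded memory, at a total cost of $O(N^{-1/2})$.
Without tests the cost is $O((\log N)^{d-1}/N)$ on $d$ genotypes, which is optimal up to the power of the logarithm.
Hence the optimal value approaches a periodic sequence, and exceeds it by at most this cost.
From below there need be no computable rate: for rational data, the limits are exactly the lower semicomputable numbers in $[0,1]$.
Against an opponent, periodicity can fail.
\end{abstract}
\maketitle

\section{Problem statement and results}

An antibiotic selects for mutants that resist it, and a later antibiotic may select against those same mutants.
Mira \textsl{et al.}~\cite{Mira} proposed to order the drugs so as to undo resistance.
Tran and Yang~\cite{TY} proved that finding the best order is NP-hard.
They also recorded a question of Kileel about long treatments.
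When does the optimum converge as the length grows, how fast does it converge, and can long near-optimal plans be produced efficiently?
We study this question in a model where the physician may also react to laboratory tests.

The model is as follows.
The genotypes are $[d]=\{1,\dotsc,d\}$, and $O$ is a finite set of test results.
A \defn{drug} is a family $T=(T^o)_{o\in O}$ of nonnegative $d\times d$ matrices such that every row of $\sum_oT^o$ sums to~$1$.
The entry $T^o_{ij}$ is the probability that an infection of genotype $i$ moves to genotype $j$ and the test returns~$o$.
An \defn{instance} consists of a finite set $\T$ of drugs, a distribution $x$ for the initial genotype $X_0$, and a column vector $f\in[0,1]^d$.
The physician sees the results, but not the genotypes $X_0,X_1,\dotsc$.
Thus a \defn{policy} $\sigma$ of length $N$ assigns a drug $\sigma(h)$ to each \defn{history} $h\in O^t$ with $t<N$.
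Its payoff is $\pay(\sigma)=\E f(X_N)$, and the \defn{value} is
\[ v_N=\max\{\pay(\sigma):\sigma\text{ has length }N\}. \]
This is the general finite partially observable Markov decision process (POMDP) with a terminal payoff.

An instance is \defn{blind} if $|O|=1$.
Drugs are then transition matrices, and policies are words in $\T$, called \defn{plans}.
The \defn{time machine} of \cite{Mira,TY} is the blind case with $x=\s$ and $f=\s^\top$, where $\s=(1,0,\dotsc,0)$ is the wild type.
Its value is $v_N=\max \s T_1\dotsm T_N\s^\top$.

Throughout, put
\[ n=(d+1)^d,\qquad L=2^n,\qquad Q=\lcm(1,\dotsc,L), \]
and let $\eta$ be the least nonzero entry of the matrices $T^o$.
For a sufficiently large constant $C$ depending only on $d$ and $\eta$, set
\begin{equation}\label{eqn:eps}
\e_N=\begin{cases} C(\log N)^{d-1}/N & \text{if the instance is blind,}\\ C/\sqrt N & \text{otherwise.}\end{cases}
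\end{equation}

\begin{thm}\label{thm:limit}
For every instance there is a periodic sequence $(\ell_N)$ such that
\[ v_N-\ell_N\to0 \qquad\text{and}\qquad v_N\le\ell_N+\e_N\quad\text{for all }N\ge L. \]
It has a period $p$ that depends only on $\T$, divides $Q$, and is the order of a permutation of $n$ points.
If the instance is blind and all diagonal entries of all drugs are positive, then $v_N$ converges.
\end{thm}

No ergodicity is assumed, and nothing is assumed about the quality of the tests.
The reason behind Theorem~\ref{thm:limit} is that every long treatment can be put on hold, for as long as one likes, at little cost.

A \defn{cycle} of period $q\le L$ is a rule that remembers the time modulo $q$ and one of at most $n$ labels.
These two data determine the next drug and, together with the next test result, the next label.
A \defn{cyclic extension} of a policy $\sigma$ of length $N$ is a sequence of policies $\sigma_k$ of lengths $N+kQ$, $k\ge0$, of the following form.
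Follow $\sigma$ up to a stopping time, and pause.
Run a cycle, chosen according to the history so far, for $kQ$ steps.
Use its final label to select a history of the same length as the one at the pause, and resume $\sigma$ from there.
Only the duration of the pause depends on~$k$.
Here is our main theorem.

\begin{thm}\label{thm:main}
Every policy $\sigma$ of length $N\ge L$ has a cyclic extension with
\[ \pay(\sigma_k)\ge\pay(\sigma)-\e_N\qquad\text{for all }k\ge0. \]
In the blind case, every plan of length $N\ge L$ factors as $UVW$, with $1\le|V|\le n$, so that
\[ xUV^kWf\ge xUVWf-\e_N\qquad\text{for all }k\ge0. \]
If moreover all diagonal entries are positive, then $V$ can be taken to be a single drug.
\end{thm}

\begin{cor}\label{cor:approx}
Fix an instance and $\e>0$.
There are finitely many cyclic extensions that together contain, for every large $N$, a policy of length $N$ with payoff at least $v_N-\e$.
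\end{cor}

So for a fixed instance and accuracy, a description of a near-optimal policy of length $N$ can be produced in time polynomial in $\log N$.
The algorithm has the finite list built in, and we do not claim that the list can be computed from~$\e$.

The next theorem shows that the blind bound is sharp up to logarithms, and that there is no bound in the other direction.
A real number is \defn{lower semicomputable} if it is the supremum of a computable sequence of rationals.

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] There is a time machine with rational entries for which $v_N=\frac38+\Theta\bigl(\frac{\log N}{N}\bigr)$.
\item[(b)] For an instance with rational data, each $\ell_N$ is lower semicomputable.
Conversely, every lower semicomputable number in $[0,1]$ equals $\lim v_N$ for some time machine with rational entries.
\end{enumerate}
\end{thm}

Some lower semicomputable numbers are not computable.
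For a time machine with such a limit, no computable sequence tending to $0$ bounds $\ell_N-v_N$ from above.

Finally, it matters that there is only one decision maker, even in the absence of tests.

\begin{thm}\label{thm:game}
There are finite sets $\T,\T'$ of transition matrices, a distribution $x$ and a vector $f$, all rational, such that
\[ u_N=\max_{T_1\in\T}\,\min_{T_1'\in\T'}\dotsm\max_{T_N\in\T}\,\min_{T'_N\in\T'}\ xT_1T_1'\dotsm T_NT_N'f \]
does not approach any periodic sequence.
\end{thm}

Section~\ref{sec:cycle} constructs the cycle, and Section~\ref{sec:main} finds a cheap place to insert it.
Theorem~\ref{thm:limit} and Corollary~\ref{cor:approx} are proved in Section~\ref{sec:period}, and Theorems~\ref{thm:sharp} and~\ref{thm:game} in Section~\ref{sec:examples}.

\subsection{Related literature}
When the genotype is observed exactly, the problem is a finite Markov decision process; see \cite{MAK} for this version of the time machine.
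Asymptotic periodicity is then due to Schweitzer and Federgruen~\cite{SF}, and the possible periods are the orders of permutations of $d$ points; see Akian and Gaubert~\cite{AG}.
With exact observation, periodicity survives the addition of an opponent, by the theorem of Nussbaum and Sine on sup-norm nonexpansive maps of $\mathbb R^d$ \cite{Nus,Sin}.
Theorems~\ref{thm:limit} and~\ref{thm:game} show that the first statement extends to partial observation and the second does not.
In the blind case, convergence under contraction hypotheses belongs to the theory of Markov set-chains~\cite{Har}.

The closest work on general POMDPs concerns payoffs averaged over time.
Rosenberg, Solan and Vieille~\cite{RSV} proved that the average values converge.
Chatterjee, Saona and Ziliotto~\cite{CSZ} proved that finite-memory strategies approximate the limit, which is therefore lower semicomputable.
Averaging hides the dependence on the exact length, and their argument gives no rate.
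Our rankings are an ordered variant of their super-supports.
The use of a martingale to find groups of states that barely mix goes back to the decomposition-separation theorem; see~\cite{Son}.
We know of no earlier convergence theorem for terminal payoffs under general tests, and of no earlier bound like \eqref{eqn:eps}, with or without tests.

The proof of Lemma~\ref{lem:variation} adapts the collision and restriction argument for branching programs of Steinberger~\cite{Ste} and Steinke, Vadhan and Wan~\cite[Appendix~B]{SVW}.
Our examples compare block lengths by tossing coins, an idea of Freivalds~\cite{Fre}.
Condon and Lipton~\cite{CL} applied it to repeated runs of a counter machine, which shows that the supremum over all plans cannot be approximated by an algorithm; see also~\cite{MHC}.
Theorem~\ref{thm:sharp}(b) uses an exactly balanced version of their construction.

\subsection{Open problems}
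Our bounds leave two gaps.
\begin{enumerate}
\item With tests, we have not shown that $N^{-1/2}$ is optimal. Is $v_N\le\ell_N+N^{-1+o(1)}$ for every instance?
\item In the blind case, must the power of $\log N$ grow with $d$? Our constant $C$ is enormous. Can it be made practical for the fitness landscapes of~\cite{Mira}?
\end{enumerate}

\section{Cycle construction}\label{sec:cycle}

A \defn{ranking} is a map $c\colon[d]\to\{0,1,\dotsc,d\}$.
There are $n$ rankings.
For a nonnegative matrix $A$, define the ranking $c*A$ by
\[ (c*A)(j)=\max\{c(i):A_{ij}>0\}, \]
where the maximum of the empty set is $0$.
Suppose the physician holds a ranking $c$, gives the drug $T$, sees the result $o$, and replaces $c$ by $c*T^o$.
Then the rank of the true genotype does not decrease, since
\begin{equation}\label{eqn:mono}
T^o_{ij}>0\quad\Longrightarrow\quad (c*T^o)(j)\ge c(i).
\end{equation}
Call a cycle \defn{safe} if its labels are rankings and are updated in this way.
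Explicitly, a safe cycle of period $q$ consists of nonempty sets $\CC_\phi$ of rankings, indexed by \defn{phases} $\phi\in\Z/q\Z$, and of a drug $T$ for each pair $(\phi,c)$ with $c\in\CC_\phi$, such that $c*T^o\in\CC_{\phi+1}$ for all $o\in O$.

Fix a policy $\sigma$ of length $N\ge L$.
Define column vectors $y_h\in[0,1]^d$ by
\[ y_h=f\quad\text{if }|h|=N,\qquad y_h=\sum_{o\in O}\sigma(h)^o\,y_{ho}\quad\text{if }|h|<N. \]
So $y_h(i)$ is the expected payoff when $\sigma$ is resumed from the history $h$ and the genotype is $i$.
Let $H_t$ be the history at time $t$ under $\sigma$.
Then
\[ M_t=y_{H_t}(X_t) \]
is a martingale for the filtration generated by the genotypes and results, and its mean is $\pay(\sigma)$.

Fix a time $t$ with $0\le t\le N-L$.
We carry out the following construction separately for each $h\in O^t$.
Say that $(g,j)\in O^L\times[d]$ is \defn{possible from $i$} if, when $\sigma$ is resumed from $h$ with genotype $i$, the next $L$ steps have positive probability of giving the results $g$ and ending at $j$.
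This probability is then at least $\eta^L$.
The worst case is
\[ z_h(i)=\min\{y_{hg}(j):(g,j)\text{ is possible from }i\}. \]
Sort these numbers: choose a bijection $c_\varnothing\colon[d]\to[d]$ and numbers $0=\lambda_0\le\lambda_1\le\dotsb\le\lambda_d$ with $z_h(i)=\lambda_{c_\varnothing(i)}$.
For words $g$ of length less than $L$, define recursively
\[ c_{go}=c_g*\sigma(hg)^o. \]

\begin{lem}\label{lem:rank}
For all $|g|\le L$ and $j\in[d]$, we have $y_{hg}(j)\ge\lambda_{c_g(j)}$.
\end{lem}
\begin{proof}
Let $|g|=L$.
If $c_g(j)=0$ there is nothing to prove.
Otherwise $c_g(j)=c_\varnothing(i)$ for some $i$ from which $(g,j)$ is possible, and $y_{hg}(j)\ge z_h(i)=\lambda_{c_g(j)}$.
For $|g|<L$, put $T=\sigma(hg)$.
Backward induction and \eqref{eqn:mono} give
\[ y_{hg}(i)=\sum_{o,j}T^o_{ij}\,y_{hgo}(j)\ge\sum_{o,j}T^o_{ij}\,\lambda_{c_{go}(j)}\ge\lambda_{c_g(i)}.\qedhere \]
\end{proof}

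For $0\le r\le L$, let $\RR_r=\{c_g:g\in O^r\}$.
There are only $L=2^n$ sets of rankings, so this sequence has a first repetition $\RR_s=\RR_{s+q}$, with $q\ge1$ and $s+q\le L$.
Put $\CC_\phi=\RR_{s+\phi}$ for $0\le\phi<q$.
For $c\in\CC_\phi$, choose $g\in O^{s+\phi}$ with $c_g=c$, and assign to $(\phi,c)$ the drug $\sigma(hg)$.
This is a safe cycle.

Now define $\sigma_k$.
Follow $\sigma$ for $t$ steps, obtaining a history $h$, which determines $s$ and the cycle.
Follow $\sigma$ for $s$ more steps, obtaining $hg$.
Run the cycle from $(0,c_g)$ for $kQ$ steps.
As $q$ divides $Q$, the final label $c'$ lies in $\CC_0=\RR_s$.
Resume $\sigma$ from $hg'$, where $g'\in O^s$ is a fixed word with $c_{g'}=c'$.

\begin{lem}\label{lem:loss}
For all $k\ge0$, we have $\pay(\sigma_k)\ge\pay(\sigma)-\eta^{-L}\,\E|M_{t+L}-M_t|$.
\end{lem}
\begin{proof}
Condition on $H_t=h$ and $X_t=i$.
By \eqref{eqn:mono}, the genotype $j$ at the end of the pause satisfies $c'(j)\ge c_\varnothing(i)$ almost surely.
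By Lemma~\ref{lem:rank}, the expected payoff from that moment is
\[ y_{hg'}(j)\ge\lambda_{c'(j)}\ge\lambda_{c_\varnothing(i)}=z_h(i). \]
Under $\sigma$ and the same conditioning, $M_t=y_h(i)$, and $M_{t+L}=z_h(i)$ with probability at least $\eta^L$.
Hence
\[ y_h(i)-z_h(i)\le\eta^{-L}\,\E\bigl[\,|M_{t+L}-M_t|\bigm|H_t=h,\ X_t=i\,\bigr]. \]
Averaging over $(h,i)$ proves the lemma.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

It remains to choose $t$ so that the martingale moves little between $t$ and $t+L$.
Consider the $\lfloor N/L\rfloor$ consecutive intervals of length $L$ starting at time $0$.
The increments of $M$ over these intervals are orthogonal, and $0\le M\le1$, so their second moments sum to at most~$1$.
One interval therefore satisfies
\[ \E|M_{t+L}-M_t|\le\lfloor N/L\rfloor^{-1/2}. \]
With Lemma~\ref{lem:loss}, this proves Theorem~\ref{thm:main} for instances that are not blind.

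In the blind case, $M_t$ takes at most $d$ values at each time, and this forces it to move much less.

\begin{lem}\label{lem:variation}
Let $X_0,\dotsc,X_N$, with $N\ge2$, be a Markov chain on $d$ states, not necessarily homogeneous in time.
Let $M_t=\E[f(X_N)\mid X_t]$, where $f$ has values in $[0,1]$.
Then
\[ \sum_{t=1}^N\E|M_t-M_{t-1}|=O\bigl((\log N)^{d-1}\bigr), \]
with an implied constant that depends only on $d$.
\end{lem}
\begin{proof}
Let $w_d$ be the supremum of this sum over all $f$ and all chains on at most $d$ states with at most $N$ steps.
Then $w_1=0$.
Put $\kappa=\lceil2\log_2N\rceil$.
It suffices to prove that
\begin{equation}\label{eqn:rec}
w_d\le4\kappa(w_{d-1}+2)+4.
\end{equation}
Padding with identity matrices, we may assume that the chain has exactly $N$ steps.
Let its transition matrices be $T_1,\dotsc,T_N$, and put $y_t=T_{t+1}\dotsm T_Nf$, so that $M_t=y_t(X_t)$.

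We first drive the chain by random signs.
At time $t$, order the states by the value of $y_t$, breaking ties in a fixed way.
For each $t$ and $i$, independently draw two samples from row $i$ of $T_t$.
Call the higher one $G_t^+(i)$ and the lower one $G_t^-(i)$.
Let $\xi_1,\dotsc,\xi_N$ be further independent uniform signs.
The recursion $X_t=G_t^{\xi_t}(X_{t-1})$ realizes the chain, and
\[ \E[\xi_tM_N]=\E[\xi_tM_t]=\tfrac12\,\E\bigl[y_t(G_t^+(X_{t-1}))-y_t(G_t^-(X_{t-1}))\bigr]. \]
Given $X_{t-1}$, the last difference is the distance between two independent copies of $M_t$, each with mean $M_{t-1}$.
By Jensen's inequality,
\begin{equation}\label{eqn:sign}
\E|M_t-M_{t-1}|\le2\,\E[\xi_tM_N].
\end{equation}

Now condition on $X_0$ and on all the maps $G_t^\pm$.
Call $t$ active if $G_t^+\ne G_t^-$.
Inactive times contribute nothing to $\sum_t\E[\xi_tM_N]$.
At an active time the two maps are not both bijections, because a bijection that lies pointwise above another must equal it.
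Distribute the active times alternately between two sets $I$ and $J$.

To bound the sum over $I$, condition also on the signs $\xi_t$ with $t\notin I$, and write $\E'$ for the resulting expectation.
Call $t\in J$ a cut if $G_t^{\xi_t}$ is not a bijection.
The members of $J$ are cuts independently, each with probability at least $1/2$.
So, outside an event of probability at most $N2^{-\kappa}\le1/N$, any $\kappa$ consecutive members of $J$ include a cut.
The exceptional event contributes at most $1$ to the sum.

Outside this event, let $t_1<\dotsb<t_l$ be the cuts, and put $t_0=0$ and $t_{l+1}=N$.
Since $I$ and $J$ alternate, each interval $(t_{j-1},t_j]$ contains at most $\kappa$ members of $I$.
Under $\E'$ the process $X$ is still a Markov chain.
Put $M'_j=\E'[M_N\mid X_{t_j}]$.
For $t\in I\cap(t_{j-1},t_j]$, the sign $\xi_t$ is independent of $M'_{j-1}$, so
\[ \E'[\xi_tM_N]=\E'[\xi_t(M'_j-M'_{j-1})]\le\E'|M'_j-M'_{j-1}|. \]
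Each of $X_{t_1},\dotsc,X_{t_l}$ takes at most $d-1$ values.
Bounding the first and last increments by $1$, we get
$\sum_{t\in I}\E'[\xi_tM_N]\le\kappa(w_{d-1}+2)$.
Thus $I$ contributes at most $\kappa(w_{d-1}+2)+1$ in all, and by symmetry so does $J$.
Together with \eqref{eqn:sign}, this gives \eqref{eqn:rec}.
\end{proof}

Let the instance be blind.
By Lemma~\ref{lem:variation} and the triangle inequality, one of our intervals has
$\E|M_{t+L}-M_t|=O((\log N)^{d-1}/N)$.
Apply Section~\ref{sec:cycle} with this $t$.
Let $U$ be the first $t+s$ drugs of the plan, $V$ the next $q$ drugs, and $W$ the rest.
The cycle repeats $V$.
The proof of Lemma~\ref{lem:loss} only needs the length of the pause to be a multiple of $q$, so it applies to $UV^kW$ for every $k\ge0$.
Each $\RR_r$ consists of a single ranking, so $q\le n$.
If all diagonal entries are positive, then $c*T\ge c$ pointwise for every drug $T$.
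The rankings then increase with $r$, and their first repetition has $q=1$.
This proves Theorem~\ref{thm:main}.
\qed

\section{Proof of periodicity}\label{sec:period}

Theorem~\ref{thm:main} already implies convergence along the residue classes modulo $Q$.
With tests, however, the period of the cycle comes from a repetition among sets of rankings, and may be far larger than $n$.
To obtain the period in Theorem~\ref{thm:limit}, we let the physician learn from the tests how to change phase, with a small probability of error.

For rankings $c,c'$ and $r\in\Z/Q\Z$, write $c\xrightarrow{r}c'$ if there is a policy of unbounded length, with a stopping rule based on the test results, that has the following property.
From every genotype $i$ with $c(i)>0$, it almost surely stops, at a time congruent to $r$, in a genotype $j$ with $c'(j)\ge c(i)$.

Stopping at once gives $c\xrightarrow{0}c$, and arrows compose by adding their labels.
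So having arrows in both directions is an equivalence relation on rankings, and
$\Gamma_c=\{r:c\xrightarrow{r}c\}$ is a subgroup of $\Z/Q\Z$.
If $c\xrightarrow{a}c'\xrightarrow{b}c$, then $a+b\in\Gamma_c$ and $a+b+\Gamma_{c'}\subseteq\Gamma_c$, whence $\Gamma_{c'}\subseteq\Gamma_c$.
Thus all rankings in an equivalence class $K$ have the same subgroup.
Let $\pi_K$ be the divisor of $Q$ that generates it, and define
\[ p=\lcm\{\pi_K:\pi_K\le|K|\}. \]
This number divides $Q$ and depends only on $\T$.
It is the order of a permutation of the $n$ rankings, namely one that cyclically permutes $\pi_K$ members of each class $K$ with $\pi_K\le|K|$.

\begin{lem}\label{lem:delay}
Fix a safe cycle, a ranking $c\in\CC_0$, and $\delta>0$.
For every large $k$, there is a policy of length $kp$, and a rule that names a ranking $c'\in\CC_0$ from its test results, such that
\[ \Pr\bigl[c'(X_{kp})\ge c(i)\bigm|X_0=i\bigr]\ge1-\delta\qquad\text{for all }i\in[d]. \]
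\end{lem}
\begin{proof}
Only genotypes with $c(i)>0$ need attention.
By repeating the cycle, regard its phases as elements of $\Z/Q\Z$.
A memory state is a pair $\mu=(\phi_\mu,c_\mu)$ with $c_\mu\in\CC_{\phi_\mu}$.
While the cycle runs, the pairs $(i,\mu)$ with $c_\mu(i)>0$ form a finite homogeneous Markov chain, along which the rank $c_\mu(i)$ never decreases.

The \defn{shadow} of a recurrent class of this chain is the set of memory states that occur in it.
For a shadow $R$ and $\mu\in R$, define a ranking by
\[ c_{\mu,R}(i)=\begin{cases}c_\mu(i)&\text{if $(i,\mu)$ lies in a recurrent class with shadow $R$,}\\0&\text{otherwise.}\end{cases} \]
Let $\mu,\nu\in R$.
Start from $(i,\mu)$ with $c_{\mu,R}(i)>0$, and run the cycle until the memory state is $\nu$.
This happens almost surely, and the chain stays in its recurrent class.
Hence
\[ c_{\mu,R}\xrightarrow{\ \phi_\nu-\phi_\mu\ }c_{\nu,R}. \]
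So the rankings $c_{\mu,R}$, $\mu\in R$, lie in one class $K$, and two of them can be equal only if their phases agree modulo $\pi_K$.
Every phase occurs in $R$, so $|K|\ge\pi_K$.
Therefore $\pi_K$ divides $p$, and
\begin{equation}\label{eqn:excursion}
c_{\mu,R}\xrightarrow{\ kp\ }c_{\mu,R}\qquad\text{for all }k.
\end{equation}
For each of the finitely many triples $(\mu,R,kp\bmod Q)$, fix a stopped policy witnessing \eqref{eqn:excursion}, and call it the excursion.

Choose $t_1$ and then $t_2>t_1$ so that, from every starting pair, the following event has probability at least $1-\delta/2$: the chain is in a recurrent class at time $t_1$, and it visits all of that class during $[t_1,t_2]$.
The physician runs the cycle from $(0,c)$ for $t_2$ steps.
Let $R$ be the set of memory states seen during $[t_1,t_2]$, and let $\mu$ be the last of them.
On the event above, $R$ is a shadow, and $c_{\mu,R}$ agrees with $c_\mu$ at the true genotype.
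The physician performs the excursion for $(\mu,R,kp\bmod Q)$, restarts the cycle from $\mu$, and names the label held at time $kp$.

For large $k$, the excursion ends by time $kp$ with conditional probability at least $1-\delta/2$.
Its duration is congruent to $kp$, so the cycle is then in phase $0$ at time $kp$.
The rank of the true genotype has not decreased, either along the cycle or across the excursion.
If $R$ is not a shadow, or the excursion does not end in time with the right duration, the physician acts arbitrarily and names any member of $\CC_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take an optimal policy of length $N\ge L$, and choose $t$ as in Section~\ref{sec:main}.
In the construction of Section~\ref{sec:cycle}, replace the pause by the policy of Lemma~\ref{lem:delay}.
Only finitely many cycles and initial labels occur, so this is possible for all large $k$.
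The proof of Lemma~\ref{lem:loss} applies outside an event of probability at most $\delta$.
As $\delta$ is arbitrary,
\begin{equation}\label{eqn:liminf}
\liminf_{k\to\infty}v_{N+kp}\ge v_N-\e_N.
\end{equation}
The left side depends only on $N$ modulo $p$; call it $\ell_N$.
Since $\e_N\to0$, the upper limit of the values along each residue class is at most their lower limit.
So $v_N-\ell_N\to0$, and \eqref{eqn:liminf} is the stated bound.
In the blind case with positive diagonals, Theorem~\ref{thm:main} gives \eqref{eqn:liminf} with $1$ in place of $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Choose $N_0\ge L$ so that $\e_N\le\e/3$ and $|v_N-\ell_N|\le\e/3$ for all $N\ge N_0$.
Apply Theorem~\ref{thm:main} to an optimal policy of each length $N$ with $N_0\le N<N_0+Q$.
Since $\ell_{N+kQ}=\ell_N$, we get $\pay(\sigma_k)\ge\ell_N-2\e/3\ge v_{N+kQ}-\e$.
\end{proof}

\section{Lower bound constructions}\label{sec:examples}

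We describe blind instances as finite automata that read the plan and toss coins.
The letters are the drugs, the memory of the automaton is the genotype, and the payoff is a function of its final memory.
The start, final and death construction of \cite{TY} turns such an automaton into a time machine.

\begin{lem}\label{lem:embed}
Let a rational blind instance have values $b_0,b_1,\dotsc$.
Suppose that $b_N$ is nondecreasing, or that $f$ has all its entries in $[\frac14,\frac12]$.
Then some rational time machine has $v_{N+2}=b_N$ for all $N\ge0$.
\end{lem}
\begin{proof}
Add a wild type $\s$, an absorbing dead state, and two drugs $S$ and $F$.
The drug $S$ sends $\s$ to the distribution $x$ and kills everything else.
The drug $F$ sends an old genotype $i$ to $\s$ with probability $f(i)$, and kills it otherwise.
Every drug other than $S$ kills $\s$.
A plan with nonzero payoff is a concatenation of rounds $SwF$, with $w$ a word in the old drugs, and its payoff is the product of the numbers $xwf$.
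The best single round of length $N+2$ gives $b_N$.
Under either hypothesis, two or more rounds give at most $b_N$.
\end{proof}

Consider a word whose maximal blocks of the letter $a$ have lengths $m_1,m_2,\dotsc$.
By tossing two fair coins at each $a$, an automaton can extract from block $i$ independent bits $\alpha_i,\beta_i$ of mean $\delta_i=2^{-m_i}$.
Put
\[ D_i=(\alpha_i-\alpha_{i+1})(\beta_i-\beta_{i+1})\in\{-1,0,1\}. \]
Then $\E D_i=(\delta_i-\delta_{i+1})^2$, and
\begin{equation}\label{eqn:test}
\begin{aligned}
m_i=m_{i+1}&\quad\Longrightarrow\quad\E D_i=0\ \text{ and }\ \Pr[D_i\ne0]\le4\delta_i^2,\\
m_i\ne m_{i+1}&\quad\Longrightarrow\quad\E D_i\ge\delta_i^2/4.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(a)}]
Call a word well formed if it consists of $B\ge1$ pieces, the $i$th being $a^{m_i}b$ or $a^{m_i}bb$ with $m_i\ge1$.
The automaton checks this deterministically, and gives other words the score $0$.
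It starts in one of three modes, chosen uniformly.

In the odd mode, the score is $-D_i$ for the first odd $i<B$ with $D_i\ne0$, and is $0$ if there is none.
The even mode does the same with even $i$.
In the bonus mode, the automaton tosses two coins at every $a$ except the first of each block.
This gives independent bits $\gamma_i$ of mean $4\delta_i^2$.
The score is $1/16$ if $\gamma_1=1$ and all other $\gamma_i$ vanish, and is $0$ otherwise.

The variables $D_i$ with $i$ of a given parity are independent.
So the expected score in either of the first two modes is
\[ -\sum_i\Pr[D_{i-2}=D_{i-4}=\dotsb=0]\ \E D_i, \]
summed over $i<B$ of that parity, and no term of the sum is negative.
Put $\theta=4^{1-m_1}$.
Suppose that $m_1=\dotsb=m_i\ne m_{i+1}$.
By \eqref{eqn:test}, the mode with the parity of $i$ has expected score at most $-\theta(1-\theta)^{i-1}/16$.
The bonus mode has expected score at most $\theta(1-\theta)^{i-1}/16$.
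So the overall expected score is at most $0$.
If instead all $m_i$ equal $m$, it is exactly
\[ \tfrac1{48}\,\theta(1-\theta)^{B-1},\qquad\theta=4^{1-m}. \]
Such a word of length $N$ exists precisely when $B(m+1)\le N\le B(m+2)$.

For the upper bound, note that
\[ \theta(1-\theta)^{B-1}\le\min\Bigl(\theta,\frac1B\Bigr)\le\min\Bigl(4^{1-m},\frac{m+2}N\Bigr)=O\Bigl(\frac{\log N}N\Bigr). \]
For the lower bound, take $m=\lceil\log_4(N/\log N)\rceil$ and $B=\lfloor N/(m+1)\rfloor$.
For large $N$ we have $B\ge m+1$, so the length condition holds.
Also $\theta=\Theta((\log N)/N)$ and $B\theta=O(1)$.
Hence the best expected score is $\Theta((\log N)/N)$.
Take $f=(3+\text{score})/8$, which lies in $[\frac14,\frac12]$, and apply Lemma~\ref{lem:embed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(b)}]
For rational data, $(v_N)$ is a computable sequence of rationals.
By Theorem~\ref{thm:limit}, for a suitable integer $C'$, the limit $\ell_r$ is the supremum of $v_N-C'/\lfloor\sqrt N\rfloor$ over $N\ge L$ with $N\equiv r\pmod p$.
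So it is lower semicomputable.

Conversely, let $\omega\in(0,1)$ be lower semicomputable.
We first build an automaton whose payoffs have supremum $(8+\omega)/18$.
The set of binary words $u$ with $0.u<\omega$ is recursively enumerable.
Every such set is accepted by a machine with a one-way input and two counters \cite[Section~8.5]{HMU}.
A \defn{transcript} is a purported accepting run of this machine.
It lists, for each configuration, the instruction executed, including any input symbol read, followed by the two counters in unary.
A deterministic automaton checks the format, the first and last configurations, the control flow and the zero tests.
Our automaton reads a list of transcripts, and pays $0$ if these checks fail.

A transcript that passes the checks is correct exactly when a list of equations $m'=m+e$ holds.
Here $m,m'$ are the values of a counter in consecutive configurations, and $e\in\{-1,0,1\}$ is given by the instruction.
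For each equation, using fresh coins, the automaton draws two bits of mean $\delta=2^{-(m+e+1)}$ and two bits of mean $\delta'=2^{-(m'+1)}$.
Only boundedly many equations are in progress at once, so finite memory suffices.

For each transcript, a fair coin selects one of two trials.
Trial $1$ succeeds if, for every equation, the first bit of each pair is $1$.
Trial $2$ succeeds if, for every equation, both bits of a uniformly chosen pair are $1$.
The probabilities of success are
\[ P_1=\prod\delta\delta'>0\qquad\text{and}\qquad P_2=\prod\frac{\delta^2+\delta'^2}2. \]
They are equal for a correct transcript, and $P_2\ge\frac54P_1$ otherwise.
Independently, the automaton draws a bit $\zeta$ of mean $0.u$, where $u$ is the input of the transcript.
It does so by selecting the $j$th bit of $u$ with probability $2^{-j}$, and taking $\zeta=0$ if no bit is selected.

The first successful trial determines the payoff, which is $(8+\zeta)/9$ for trial $1$ and $0$ for trial $2$.
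If no trial succeeds, the payoff is $0$.
Given that the first success occurs at a particular transcript, the expected payoff is
\[ \frac{P_1}{P_1+P_2}\cdot\frac{8+0.u}9. \]
This equals $(8+0.u)/18$ for a correct transcript, and is at most $4/9=8/18$ otherwise.
So no word earns more than $(8+\omega)/18$.
Repeating a correct transcript makes a success as likely as we wish, so this number is the supremum.

Now let $\ell\in(0,1)$ be lower semicomputable.
Choose rationals $\kappa$ and $\rho$ with $0<\kappa<\min(\ell,1-\ell)$ and $\ell-\kappa/2<\rho<\ell-4\kappa/9$.
Then $\ell=\rho+\kappa(8+\omega)/18$ for a lower semicomputable $\omega\in(0,1)$.
In the automaton for $\omega$, replace $f$ by $\rho+\kappa f$, which still lies in $[0,1]$, and add the identity matrix as a drug.
The values are now nondecreasing with limit $\ell$, and Lemma~\ref{lem:embed} applies.
For $\ell\in\{0,1\}$, apply the lemma to a constant $f$.
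\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Now call a word well formed if it is $a^{m_1}b\dotsm a^{m_B}b$ with $B\ge2$ and all $m_i\ge1$.
The automaton remembers the bits of the last two completed blocks.
Its current score is
\[ (\alpha_{B-1}\beta_{B-1}-4D_{B-1})/5\in[-1,1] \]
if the word read so far is well formed, and is $0$ otherwise.
By \eqref{eqn:test}, the expected score of a well-formed word is $4^{-m}/5$ if $m_{B-1}=m_B=m$, and is at most $0$ if $m_{B-1}\ne m_B$.

Let $\T$ consist of the letters $a$ and $b$.
Let $\T'$ consist of the identity and a freezing matrix.
If the word so far is well formed, the freezing matrix moves to an absorbing state that records the current score.
Otherwise it does nothing.
Take $f=(1+\text{score})/2$.

Suppose the opponent freezes as soon as two consecutive blocks differ, and at no other time.
Then the expected score is positive only for the words $(a^mb)^B$ with $B\ge2$.
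On the other hand, such a word scores $4^{-m}/5$ whatever the opponent does.
Therefore
\[ u_N=\begin{cases}\frac12+\frac1{10}\,4^{1-q}&\text{if $N$ is composite with least prime factor $q$,}\\[2pt] \frac12&\text{otherwise.}\end{cases} \]
Fix any $p\ge1$.
Along $N=(p+1)^j$ with $j\ge2$, the value is a constant greater than $\frac12$.
Along $N=j!+1$, it tends to $\frac12$.
Both sequences eventually lie in the class of $1$ modulo $p$, so $u_N$ approaches no sequence of period $p$.
\end{proof}

\begin{thebibliography}{MCG+15}

\bibitem[AG03]{AG} M.~Akian and S.~Gaubert, Spectral theorem for convex monotone homogeneous maps, and ergodic control, \emph{Nonlinear Anal.} 52 (2003). arXiv:math/0110108.

\bibitem[CL89]{CL} A.~Condon and R.~J. Lipton, On the complexity of space bounded interactive proofs, \emph{Proc. 30th FOCS}, 1989.

\bibitem[CSZ22]{CSZ} K.~Chatterjee, R.~Saona and B.~Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, \emph{Math. Oper. Res.} 47 (2022). arXiv:1904.13360.

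\bibitem[Fre81]{Fre} R.~Freivalds, Probabilistic two-way machines, \emph{Proc. MFCS}, Lecture Notes in Comput. Sci. 118, Springer, 1981.

\bibitem[Har98]{Har} D.~J. Hartfiel, \emph{Markov Set-Chains}, Lecture Notes in Math. 1695, Springer, 1998.

\bibitem[HMU01]{HMU} J.~E. Hopcroft, R.~Motwani and J.~D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}, 2nd ed., Addison-Wesley, 2001.

\bibitem[MAK24]{MAK} O.~Mes\"um, A.~R. Atilgan and B.~Kocuk, A stochastic programming approach to the antibiotics time machine problem, \emph{Math. Biosci.} (2024).

\bibitem[MCG+15]{Mira} P.~M. Mira, K.~Crona, D.~Greene, J.~C. Meza, B.~Sturmfels and M.~Barlow, Rational design of antibiotic treatment plans: a treatment strategy for managing evolution and reversing resistance, \emph{PLoS ONE} 10 (2015).

\bibitem[MHC03]{MHC} O.~Madani, S.~Hanks and A.~Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, \emph{Artificial Intelligence} 147 (2003).

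\bibitem[Nus90]{Nus} R.~D. Nussbaum, Omega limit sets of nonexpansive maps: finiteness and cardinality estimates, \emph{Differential Integral Equations} 3 (1990).

\bibitem[RSV02]{RSV} D.~Rosenberg, E.~Solan and N.~Vieille, Blackwell optimality in Markov decision processes with partial observation, \emph{Ann. Statist.} 30 (2002).

\bibitem[SF77]{SF} P.~J. Schweitzer and A.~Federgruen, The asymptotic behavior of undiscounted value iteration in Markov decision problems, \emph{Math. Oper. Res.} 2 (1977).

\bibitem[Sin90]{Sin} R.~Sine, A nonlinear Perron--Frobenius theorem, \emph{Proc. Amer. Math. Soc.} 109 (1990).

\bibitem[Son08]{Son} I.~M. Sonin, The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems, \emph{IMS Collections} 4 (2008).

\bibitem[Ste13]{Ste} J.~Steinberger, The distinguishability of product distributions by read-once branching programs, \emph{Proc. IEEE Conference on Computational Complexity}, 2013.

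\bibitem[SVW14]{SVW} T.~Steinke, S.~Vadhan and A.~Wan, Pseudorandomness and Fourier growth bounds for width 3 branching programs, arXiv:1405.7028, 2014.

\bibitem[TY15]{TY} N.~M. Tran and J.~Yang, Antibiotics time machine is NP-hard, arXiv:1505.02694, 2015.

\end{thebibliography}

\end{document}
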